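# Algorithmic decision making with restricted rules and the cost of a single score

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrial algorithms usually give each defendant a risk score and leave policymakers to set detention thresholds. Corbett-Davies et al. proved that this loses nothing under statistical parity, conditional statistical parity, or predictive equality, provided every decision rule is allowed. Often, however, rules must also treat similar people similarly, be monotone, or be simple. Here we determine exactly which convex classes of rules retain the threshold theorem. They are the classes satisfying a complementarity inequality, which holds for within-group individual fairness, monotonicity, and local privacy requirements. For each such class, one calibrated score yields optimal rules for all three criteria and every cost of detention, with no density assumption. For every other class, the theorem fails in some population. We then find the worst-case loss from using one score. When detention rates lie in $[\varepsilon,1-\varepsilon]$, the fraction of the optimal gain that can always be retained is $(1+o(1))\ln\ln(1/\varepsilon)/(2\ln(1/\varepsilon))$. When policymakers specify a cost of detention and tolerate an additive error $\varepsilon$, it is $\Theta(1/\ln(1/\varepsilon))$.

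## 1 Introduction

Pretrial risk assessment is typically divided between two parties. A statistician builds a score, and a court or legislature later decides how high that score must be to justify detention. The statistician may not know how many people will be detained, or which definition of fairness will be enforced.

Corbett-Davies et al. [9] showed that this division of labor is harmless. Assuming that risk has a positive density, they proved that the optimal rule under each of three fairness criteria is unique and applies thresholds to the true risk. Only the thresholds depend on the policy. Their theorem, like its later extensions, optimizes over all functions of the available features. But a jurisdiction may require that similar defendants face similar chances of detention, that an additional conviction never help a defendant, or that decisions follow a short checklist. Thresholding the true risk can violate all of these requirements. Fitting a restricted model and adjusting it afterward can also be far from optimal [21].

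Here we extend the threshold theorem to restricted classes of rules and find its exact limit. We ask for one score whose threshold rules all obey the restriction and include an optimal rule for every policy. Such a score exists in every population if and only if the class is *complementary*. Informally, this means that a stronger reason to detain one person never becomes a reason to release another. The score is then calibrated and has the smallest possible squared error. In the absence of restrictions it is the true risk, and we recover the theorem of [9].

We further show that one score is approximately optimal for every convex class, and we determine the worst-case loss. It is logarithmic when policymakers specify the cost of detention. It is smaller by an iterated logarithm when they specify detention rates or false positive rates, and in that case we find the leading constant.

## 2 Background

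### 2.1 Defining fairness and policy classes

Let $X$ be the features of a random defendant, let $Y\in\{0,1\}$ indicate whether the defendant would reoffend if released, and let $p=\Pr(Y=1\mid X)$. A *decision rule* $d=d(X)\in[0,1]$ gives the probability of detention. All functions are measurable, and relations between random variables hold almost surely.

Fairness criteria compare *cells* of the population, indexed by a function $W$ of $X$. The main examples are the group $g(X)$ and the pair $(g(X),\ell(X))$, where $\ell(X)$ lists legitimate risk factors. We allow $W$ to be continuous, and assume $\Pr(Y=0\mid W)>0$. There are two kinds of *rate*, the detention rate and the false positive rate:
$$r(d)=\mathbb E[d\mid W]\qquad\text{or}\qquad r(d)=\mathbb E[d\mid W,Y=0].$$

A *rate constraint* is a condition on $r(d)$, for one kind of rate, such that the rules satisfying it form a convex set closed under almost sure limits. The three criteria of [9] are rate constraints.

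1. *Statistical parity* requires the detention rate to be constant, with $W=g(X)$.
2. *Conditional statistical parity* requires it to depend only on $\ell(X)$, with $W=(g(X),\ell(X))$.
3. *Predictive equality* requires the false positive rate to be constant, with $W=g(X)$.

Approximate parity is also a rate constraint. So is parity over overlapping groups, if $W$ records all memberships.

We next describe the rules from which policymakers may choose.

**Definition 2.1 (Policy class).** A policy class is a set $D$ of rules that contains $0$ and $1$, is closed under almost sure limits, and contains $\lambda(W)d+(1-\lambda(W))d'$ whenever $d,d'\in D$ and $0\le\lambda\le1$.

Policymakers can thus randomize between permitted rules, and can use different permitted rules in different cells. We have three kinds of examples in mind.

1. *Pairwise restrictions* require $d(x)\le\varphi_{x,x'}(d(x'))$ for specified pairs $x,x'$ in the same cell. Each $\varphi_{x,x'}$ is continuous, concave, and nondecreasing, with $\varphi_{x,x'}(t)\ge t$. The choice $\varphi(t)=t$ gives monotonicity in any partial order. The choice $t+\operatorname{dist}(x,x')$ gives individual fairness [10] within cells. The choice $\min\{e^\delta t,\,1-e^{-\delta}(1-t)\}$ gives $\delta$-local differential privacy within cells. These classes are closed, because the inequalities pass to a pointwise $\limsup$.
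2. *Noisy records.* The decision maker sees a record $Z$, generated from $X$ with independent noise and including $W$. The rules are $\mathbb E[f(Z)\mid X]$, where $f$ obeys pairwise restrictions.
3. *Menus.* In each cell, the decision maker randomizes over a finite set $H$ of deterministic rules that contains $0$ and $1$.

**Definition 2.2 (Admissible score).** A score is a variable $S=s(X,U)\in[0,1]$, where $U$ is uniform and independent of $(X,Y)$. It is admissible for $D$ if $\Pr(S>t\mid X)\in D$ for every real $t$. Its *threshold rules* are
$$\Pr(S>T\mid X)+\lambda\Pr(S=T\mid X),$$
where $T$ and $\lambda$ are functions of $W$ with values in $[0,1]$.

Every threshold rule of an admissible score belongs to $D$. Indeed, $\Pr(S>T\mid X)\in D$ when $T$ takes finitely many values. Approximating a general $T$ by $\lceil nT\rceil/n$ and by $(\lceil nT\rceil-1)/n$ gives $\Pr(S>T\mid X)$ and $\Pr(S\ge T\mid X)$ as limits. A threshold rule is a mixture of these two.

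### 2.2 Related work

Threshold rules were studied by Hardt et al. [13] and Corbett-Davies et al. [9]. Their results have been extended to unobserved groups, approximate constraints, and several protected attributes [8, 17, 22, 23, 24]. Other extensions treat sufficiency [4, 5], multiclass decisions [25], and utility-based measures of fairness [20]. These characterizations concern the class of all rules based on the available information.

For restricted classes, Woodworth et al. [21] showed that post-processing the best predictor can perform poorly. Agarwal et al. [1] and Dwork et al. [11] find good fair rules by fitting many classifiers, which need not be thresholds on a common score. Closest to our aim are Hu et al. [14] and Globus-Harris et al. [12]. They construct one predictor whose post-processed decisions compete with a given class under many constraints. Those decisions need not belong to the class, which is a difficulty when the class expresses a legal or ethical requirement. To our knowledge, neither the characterization nor the loss bounds below were previously known.

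Several of our ingredients are classical. Isotonic regression is known to be simultaneously optimal at all thresholds among monotone rules [6, 15], and it is the monotone case of our score. Ordered optimizers on lattices go back to Topkis [19], and Chambolle and Darbon [7] assemble nested optimizers into a single function. Our complementarity inequality is ultramodularity [16] of a support function, and parallels the notion of complements in demand theory [3]. We also use Schervish's integral representation of squared error [18], and the device of choosing a scale at random from online algorithms [2].

## 3 Optimal decision rules

Following [9], we evaluate a rule by its immediate utility
$$u(d,c)=\mathbb E[d\,(p-c)],$$
where $c\in(0,1)$ is the cost of detention. It is useful to compare $d$ with the lottery that detains everyone in a cell with probability $r(d)$. The *gain* of $d$ is the additional crime it prevents:
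$$G(d)=\mathbb E[(d-r(d))\,Y\mid W].$$
For detention rates, this is $\operatorname{Cov}(d,Y\mid W)$. For false positive rates, it is that covariance divided by $\Pr(Y=0\mid W)$. In both cases,
$$u(d,c)=u(r(d),c)+\kappa\,\mathbb E\,G(d),\tag{1}$$
with $\kappa=1$ and $\kappa=1-c$, respectively.

We say that $d'$ *dominates* $d$ if $r(d')=r(d)$ and $G(d')\ge G(d)$. Then $d'$ satisfies the same constraints on $r$ as $d$, and has at least its utility for every $c$.

For an integrable function $\theta$ of $X$, define
$$h(\theta)=\max_{d\in D}\mathbb E[\theta d].$$
We call a rule attaining this value a *maximizer for $\theta$*. Maximizers exist: $D$ is weakly compact in $L^2$, and truncating $\theta$ shows that $d\mapsto\mathbb E[\theta d]$ is weakly continuous on $D$. The function $h$ is convex and 1-Lipschitz on $L^1$.

**Definition 3.1 (Complementarity).** A policy class is complementary if, for all integrable functions $\theta,a,b$ of $X$ with $a,b\ge0$,
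$$h(\theta+a)+h(\theta+b)\le h(\theta)+h(\theta+a+b).\tag{2}$$

This condition does not involve $Y$. It is unchanged if the distribution of $X$ is replaced by one with the same null sets, since the density can be absorbed into $\theta,a,b$.

Any class closed under pointwise maxima and minima is complementary, because
$$(\theta+a)d+(\theta+b)d'\le\theta\min(d,d')+(\theta+a+b)\max(d,d').\tag{3}$$
This covers the class of all rules and every combination of pairwise restrictions. Noisy records are complementary as well. There $h(\theta)=h_Z(\mathbb E[\theta\mid Z])$, where $h_Z$ satisfies (2), and conditional expectation is linear and preserves nonnegativity.

Our main result is the following.

**Theorem 3.2.** *Every complementary policy class $D$ has an admissible score $S^*$ with the following properties.*

1. *It minimizes $\mathbb E(Y-S)^2$ among admissible scores, and every minimizer has the same conditional distribution given $X$. It is calibrated: $\Pr(Y=1\mid S^*,W)=S^*$.*
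2. *For every $c$, the rule $\Pr(S^*>c\mid X)$ maximizes $u(\cdot,c)$ over $D$. For either kind of rate, every $d\in D$ is dominated by a threshold rule of $S^*$. Hence, for every $c$ and every rate constraint that is feasible in $D$, a threshold rule of $S^*$ is optimal.*
3. *If the distribution of $S^*$ given $W$ has no atoms, each of these optima is unique in $D$.*

*Conversely, suppose $D$ is a policy class for a single cell and is not complementary.*

4. *For every $c\in(0,1)$, there is a two-group population in which no admissible score has both an unconstrained optimum and a statistical parity optimum among its threshold rules. The first group has policy class $D$ and a feature distribution with the original null sets. The second group has no features. The same holds with predictive equality in place of statistical parity.*

We first outline the argument. Complementarity forces the optimal rules to shrink, for every individual, as the cost of detention rises. We can therefore read them as the conditional tail probabilities of a random score. The same rules remain optimal when the cost varies across cells, and we choose those costs to reproduce the rates of any competing rule. For the converse, a failure of (2) produces two costs whose optimal rules cannot be ordered. A parity constraint with a suitable second group moves the effective cost from one to the other.

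*Proof.* **Ordering the maximizers.** Let $\delta>0$ be a constant, and let $d$ and $d'$ be maximizers for $\theta$ and $\theta+\delta$. For an event $A$ determined by $X$, put $a=\delta\mathbf 1_A$ and $b=\delta\mathbf 1_{A^c}$. Then
$$h(\theta+a)\ge h(\theta)+\delta\,\mathbb E[\mathbf 1_Ad],\qquad h(\theta+b)\ge h(\theta+\delta)-\delta\,\mathbb E[\mathbf 1_Ad'].$$
Adding these and using (2) gives $\mathbb E[\mathbf 1_Ad]\le\mathbb E[\mathbf 1_Ad']$. Since $A$ is arbitrary,
$$d\le d'.\tag{4}$$

**Constructing the score.** For each rational $q\in(0,1)$, choose a maximizer $d_q$ for $p-q$. By (4), outside one null set, $d_q$ is nonincreasing in $q$. Define
$$S^*=\sup\{q\in\mathbb Q\cap(0,1):U<d_q(X)\},\qquad F_t=\Pr(S^*>t\mid X),$$
with $\sup\emptyset=0$.

For $t\in[0,1)$ we have $F_t=\lim_{q\downarrow t}d_q$. Thus $F_t\in D$, and by continuity of $h$ it is a maximizer for $p-t$. The same is true for $t<0$, where $F_t=1$, and for $t\ge1$, where $F_t=0$. So $S^*$ is admissible, and $F_c$ is an unconstrained optimum.

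Moreover, $\mathbb E[(F_t-d)(p-t)\mid W]\ge0$ for every $d\in D$. Otherwise we could improve $F_t$ by switching to $d$ on the cells where the inequality fails. The approximations following Definition 2.2 extend the inequality to any bounded function $T$ of $W$:
$$\mathbb E[(d'-d)(p-T)\mid W]\ge0,\qquad d'=\Pr(S^*>T\mid X)+\lambda(W)\Pr(S^*=T\mid X).\tag{5}$$

In particular, $\Pr(S^*>T\pm\delta\mid X)$ is a maximizer for $p-(T\pm\delta)$. Applying (4) and letting $\delta\downarrow0$, we find that every maximizer $d$ for $p-T$ satisfies
$$\Pr(S^*>T\mid X)\le d\le\Pr(S^*\ge T\mid X).\tag{6}$$

**Part 1.** Since $(Y-S)^2=Y-2\int_0^S(Y-t)\,dt$, any score satisfies
$$\mathbb E(Y-S)^2=\mathbb EY-2\int_0^1\mathbb E\big[\Pr(S>t\mid X)(p-t)\big]\,dt.$$
Among admissible scores, $S^*$ maximizes the integrand at every $t$. Any other minimizer $S$ must maximize it at almost every $t$. By (6), $\Pr(S>t\mid X)=F_t$ at each such $t$ that is not an atom of $S^*$. A countable dense set of these $t$ determines the conditional distribution.

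For calibration, fix an event $A$ determined by $W$, and let
$$v(t)=\max_{d\in D}\mathbb E[\mathbf 1_Ad\,(p-t)].$$
By (5), $F_t$ attains this maximum. The function $v$ is convex, has subgradient $-\mathbb E[\mathbf 1_AF_t]$ at $t$, and vanishes for $t\ge1$. Integrating the subgradient gives
$$\mathbb E[\mathbf 1_A\mathbf 1\{S^*>t\}(Y-t)]=v(t)=\mathbb E[\mathbf 1_A(S^*-t)_+].$$
Hence $\mathbb E[\mathbf 1_A\mathbf 1\{S^*>t\}(Y-S^*)]=0$ for all $A$ and $t$. The events $A\cap\{S^*>t\}$ form a $\pi$-system generating $\sigma(W,S^*)$, and calibration follows.

**Part 2.** Fix $d\in D$. Let $Q$ be the conditional distribution of $S^*$ given $W$, additionally conditioned on $Y=0$ in the case of false positive rates. Set
$$T=\inf\{t\in[0,1]:Q((t,1])\le r(d)\}.$$
Then $Q((T,1])\le r(d)\le Q([T,1])$. We can therefore choose $\lambda$ so that the threshold rule $d'$ in (5) has $r(d')=r(d)$. We take $\lambda=1$ when $Q(\{T\})=0$.

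Equal rates imply $G(d')-G(d)=\mathbb E[(d'-d)p\mid W]$. Using $p-T=(1-T)p-T(1-p)$ in the second case below, we obtain
$$\mathbb E[(d'-d)(p-T)\mid W]=\begin{cases}G(d')-G(d)&\text{for detention rates,}\\(1-T)\,(G(d')-G(d))&\text{for false positive rates.}\end{cases}\tag{7}$$
By (5), $G(d')\ge G(d)$, except possibly for false positive rates on cells where $T=1$.

On those cells, calibration gives $Q(\{1\})=0$. Thus $r(d)=0$, $\lambda=1$, and $G(d')=\Pr(S^*=1\mid W)$. For rational $t<1$, on the same cells,
$$(1-t)G(d)=\mathbb E[d(p-t)\mid W]\le\mathbb E[F_t(p-t)\mid W]\le(1-t)\Pr(S^*>t\mid W).$$
Dividing by $1-t$ and letting $t\uparrow1$ gives $G(d)\le G(d')$. So $d'$ dominates $d$.

Under a feasible rate constraint, an optimum exists by weak compactness. The threshold rule that dominates it is also optimal.

**Part 3.** Suppose $d_1$ and $d_2$ are optimal under a rate constraint. Their average $d$ is then optimal too. Construct $T$ and $d'$ from $d$ as in Part 2. By (1) and optimality, $G(d')=G(d)$. By (5) and (7), $d$ is then a maximizer for $p-T$, and hence so are $d_1$ and $d_2$. Since there are no conditional atoms, $\Pr(S^*=T)=0$, and (6) gives $d_1=d_2$.

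**Part 4.** We claim that there are integrable $\theta$ and $\eta>0$, with $\theta/\eta$ bounded, such that no maximizer for $\theta$ lies below a maximizer for $\theta+\eta$.

Suppose not. Take any integrable $\theta$ and $a,b\ge0$, and put $\eta=a+\delta(1+|\theta|+b)$ with $\delta>0$. For each $s\in[0,1]$, the ratio $(\theta+sb)/\eta$ is bounded. There are therefore maximizers $d_s\le d'_s$ for $\theta+sb$ and $\theta+\eta+sb$. The convex Lipschitz functions $s\mapsto h(\theta+sb)$ and $s\mapsto h(\theta+\eta+sb)$ have subgradients $\mathbb E[bd_s]\le\mathbb E[bd_s']$, so their derivatives are ordered almost everywhere. Integrating,
$$h(\theta+b)-h(\theta)\le h(\theta+\eta+b)-h(\theta+\eta).$$
Letting $\delta\downarrow0$ gives (2), a contradiction.

Fix $\theta,\eta$ as in the claim, and rescale both so that $\mathbb E\eta=1$. Let $d$ and $d'$ be maximizers for $\theta$ and $\theta+\eta$. Adding their optimality inequalities gives $\mathbb E[\eta(d'-d)]\ge0$, so $d'\le d$ would force $d'=d$. Thus $d$ and $d'$ cannot be ordered in either direction.

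Now take two groups of equal size. The features of the first have density $\eta$ relative to the original distribution, and we write $\mathbb E_1$ for the corresponding expectation. Its risk is $p=c+\delta\theta/\eta$. The second group has constant risk $q$. We take $\delta>0$ small enough that $p$ and the values of $q$ below lie in $(0,1)$.

Without a constraint, the rule in the first group must maximize $\mathbb E_1[d(p-c)]=\delta\,\mathbb E[\theta d]$.

For statistical parity, let $q=c+\delta$. The second group is detained at rate $\mathbb E_1d$, so twice the total utility is
$$\mathbb E_1[d(p-c+\delta)]=\delta\,\mathbb E[(\theta+\eta)d].$$

For predictive equality, let $\beta=\delta/(1-c+\delta)$ and $q=c+\beta\,\mathbb E_1[1-p]$. The second group is detained at rate $\mathbb E_1[d(1-p)]/\mathbb E_1[1-p]$, so twice the total utility is
$$\mathbb E_1[d(p-c+\beta(1-p))]=(1-\beta)\delta\,\mathbb E[(\theta+\eta)d].$$

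In either case, the unconstrained and constrained optima cannot be ordered on the first group. But any two threshold rules of one score are ordered within a cell. ∎

When $D$ contains all rules, Part 1 gives $S^*=p$. The density assumptions of [9] imply that $p$ has no atoms within cells, so Parts 2 and 3 recover their theorem. In general, $S^*$ does not depend on $W$, and a policy class for $(g(X),\ell(X))$ is also one for $g(X)$. The same score thus serves all three criteria.

The score also handles criteria that involve both kinds of error. Suppose $\operatorname{Cov}(d,Y\mid W)\ge0$, and let $d'$ dominate $d$ with the same detention rates. A cellwise mixture of $d'$ and the lottery $r(d)$ then reproduces the entire confusion matrix of $d$. This applies to any optimum under equalized odds. If its true positive rate were below its false positive rate, the constant rule with that false positive rate would do better.

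Under individual fairness, $S^*$ is typically random. For example, let $p=X$ be uniform on $[0,1]$, and require $|d(x)-d(x')|\le|x-x'|/\delta$. Given the value $d(c)$, the best rule is the ramp of slope $1/\delta$ through that value. These ramps are the rules $\Pr(X+N>z\mid X)$, where $N$ is independent and uniform on $[0,\delta]$. Since $\mathbb E[X\mid X+N]$ is nondecreasing in $X+N$, it is admissible and optimal at every $c$. It is therefore the score $S^*$.

For menus, complementarity has a simple description.

**Proposition 3.3.** *In a single cell, the mixtures of a finite menu $H$ form a complementary class if and only if the detention sets in $H$ are closed under union and intersection.*

*Proof.* The maximum defining $h$ is attained in $H$, so sufficiency follows from (3).

For necessity, take $\mathbf 1_A,\mathbf 1_B\in H$, and put
$$\theta=2\cdot\mathbf 1_{A\cap B}-1,\qquad a=\mathbf 1_{A\setminus B},\qquad b=\mathbf 1_{B\setminus A},\qquad\theta'=\theta+a+b.$$
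We always have $h(\psi)\le\mathbb E\psi_+$. One of $\mathbf 1_A,\mathbf 1_B$ attains this bound when $\psi$ is any of $\theta+a$, $\theta+b$, $\theta'$, $\theta'+a$, $\theta'+b$. Applying (2) at $\theta$ and at $\theta'$ therefore gives
$$h(2\cdot\mathbf 1_{A\cap B}-1)\ge\Pr(A\cap B),\qquad h(2\cdot\mathbf 1_{A\cup B}-1)\ge\Pr(A\cup B).$$
Only $\mathbf 1_{A\cap B}$ and $\mathbf 1_{A\cup B}$ attain these values, so both are mixtures of $H$. A deterministic mixture of $H$ belongs to $H$. ∎

Consider $n\ge2$ binary features with full support. A menu containing every single-feature rule is then complementary only if it contains every Boolean function. The threshold theorem thus fails for linear classifiers, and for decision trees of any fixed depth between $1$ and $n-1$.

## 4 The cost of a single score

Outside complementary classes, committing to one score may sacrifice utility. We now determine how much, for both ways in which policymakers might state their goals. Fix $\varepsilon\in(0,1/2)$.

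First, suppose they specify rates, of a kind fixed in advance. A score *retains a fraction $\rho$ at fixed rates* if, for every $d\in D$ with $\varepsilon\le r(d)\le1-\varepsilon$, some threshold rule $d'$ satisfies
$$r(d')=r(d),\qquad\mathbb E\,G(d')\ge\rho\,\mathbb E\,G(d).$$

Second, suppose they specify a cost $c$ and a rate constraint, of either kind, that all constant rules satisfy. Let $u^*$ be the optimal constrained utility in $D$, and let $u_0=\max\{u(0,c),u(1,c)\}$. A score *retains a fraction $\rho$ at fixed costs* if, for every such cost and constraint, some feasible threshold rule $d'$ satisfies
$$u(d',c)-u_0\ge\rho\,(u^*-u_0-\varepsilon).$$

Let $\rho_{\rm rate}(\varepsilon)$ and $\rho_{\rm cost}(\varepsilon)$ be the suprema of the fractions that some admissible score retains in every population and every policy class.

**Theorem 4.1.** *As $\varepsilon\to0$, for either kind of rate,*
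$$\rho_{\rm rate}(\varepsilon)=(1+o(1))\,\frac{\ln\ln(1/\varepsilon)}{2\ln(1/\varepsilon)}.$$
*Furthermore, $\rho_{\rm cost}(\varepsilon)=\Theta(1/\ln(1/\varepsilon))$.*

To obtain the guarantees, we select $K$ rules and build a score that reports the verdict of one chosen at random. Each rule is then consulted for only a fraction $1/K$ of defendants. This reduces its gain, but also makes it usable at a rate $K$ times smaller than its own, which explains the iterated logarithm. For the matching bounds, we construct menus in which every admissible score must divide its attention in the same way.

*Proof.* **Combining rules.** Let $d_1,\dots,d_K\in D$, with $K\ge2$ and $\operatorname{Cov}(d_j,Y\mid W)\ge0$. We construct an admissible score with the following property.

> (∗) If $j$, $\lambda\in[0,1/K]$, and $b\in[0,1-\lambda]$ are functions of $W$, then for either kind of rate, $\lambda d_j+b$ is dominated by a threshold rule.

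Using independent randomness, draw $J$ uniformly from $\{1,\dots,K\}$, and draw a verdict $V\in\{0,1\}$ with mean $d_J(X)$. Let
$$S=\Pr(Y=1\mid W,J,V).$$
Given $W$ and $J$, the covariance condition makes $S$ nondecreasing in $V$. So $\Pr(S>t\mid X,J=j)$ equals $0$, $d_j$, or $1$ on each cell. Averaging over $j$ shows that $S$ is admissible.

The rule $\lambda d_j+b$ can be implemented from $(W,J,V)$. When $J=j$, follow $V$ with probability $K\lambda$. In all remaining cases, detain with probability $b/(1-\lambda)$. Now apply Theorem 3.2 to the class of all rules on the features $(W,J,V)$. The true risk for these features is $S$, which proves (∗).

We choose the rules as follows. For a closed interval $I\subseteq[0,1]$, let $d_I$ maximize $\mathbb E\,G(d)$ over $d\in D$ with $r(d)\in I$. It exists by weak compactness, since $\mathbb E\,G(d)$ has the form $\mathbb E[\theta d]$ with $\theta$ integrable. Switching between rules cell by cell shows that, for every $d\in D$,
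$$G(d_I)\ge G(d)\quad\text{on the event }\{r(d)\in I\}.\tag{8}$$
Comparison with a constant gives $G(d_I)\ge0$, so the covariance condition holds.

**The guarantee at fixed rates.** Let $m\ge2$ be the least integer with $(2m-1)^m\ge1/\varepsilon$, and let $K=2m-1$. Use the rules $d_I$ for the $K$ distinct intervals
$$[0,K^{-i}]\quad\text{and}\quad[1-K^{-i},1],\qquad i=0,\dots,m-1.$$
Take $d\in D$ with $\alpha=r(d)\in[\varepsilon,1-\varepsilon]$. In each cell, choose $i$ with
$$K^{-i-1}\le\min(\alpha,1-\alpha)\le K^{-i}.$$
Let $I$ be the first of the two intervals if $\alpha\le1/2$, and the second otherwise. Put $b=\alpha-r(d_I)/K$.

If $\alpha\le1/2$, then $r(d_I)/K\le\alpha$, so $0\le b\le1/2$. If $\alpha>1/2$, then $b>0$ and $(1-r(d_I))/K\le1-\alpha$, so $b\le1-1/K$. Thus (∗) applies to $d_I/K+b$. This rule has rate $\alpha$ and, by (8), gain at least $G(d)/K$. Hence
$$\rho_{\rm rate}(\varepsilon)\ge\frac1{2m-1},\qquad m\sim\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

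**The guarantee at fixed costs.** Let $m=\lceil\log_2(2/\varepsilon)\rceil$. Use the intervals $[0,2^{-i}]$ and $[1-2^{-i},1]$ for $i=1,\dots,m$, once for each kind of rate. Then $K=4m$. Put $\rho=1/(2K)$.

Given a cost and a constraint with optimum $d^*$, let $d=(1-\varepsilon)d^*+\varepsilon/2$. This rule is feasible and has utility at least $u^*-\varepsilon$. Its rate $\alpha=r(d)$ lies in $[2^{-m},1-2^{-m}]$. Let $e\in\{0,1\}$ attain $u_0$. The rule $\rho d+(1-\rho)e$ is feasible and has the required utility, so it suffices to dominate it.

If $e=0$, choose $i\in\{1,\dots,m\}$ in each cell with $2^{-i}\le\alpha\le2^{1-i}$. Let $I=[0,2^{-i}]$ and $s=2^{-i}/\alpha\in[1/2,1]$. Applying (8) to $sd$ gives $G(d_I)\ge sG(d)$. Put
$$\lambda=\rho/s\le1/K,\qquad b=\rho\alpha-\lambda r(d_I)\in[0,\rho].$$
Then $\lambda d_I+b$ has rate $\rho\alpha$ and gain at least $\rho G(d)$.

If $e=1$, choose $i$ with $2^{-i}\le1-\alpha\le2^{1-i}$. Let $I=[1-2^{-i},1]$ and $s=2^{-i}/(1-\alpha)$, and apply (8) to $sd+1-s$. Put $\lambda=\rho/s$, and define $b$ by
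$$1-\lambda-b=\rho(1-\alpha)-\lambda(1-r(d_I))\in[0,\rho].$$
Then $\lambda d_I+b$ has rate $\rho\alpha+1-\rho$ and gain at least $\rho G(d)$.

In both cases $b\in[0,1-\lambda]$, since $\lambda+\rho\le3\rho\le1$. By (∗),
$$\rho_{\rm cost}(\varepsilon)\ge\frac1{8\lceil\log_2(2/\varepsilon)\rceil}.$$

**A family of difficult menus.** Consider one cell with finitely many binary features $z_i$, in which every feature vector has positive probability. Let the menu consist of $0$, $1$, and the $z_i$. Every rule in $D$ can be written uniquely as
$$d=b+\sum_ia_iz_i,\qquad a_i,b\ge0,\qquad b+\sum_ia_i\le1.$$
Fix an admissible score, and let $\nu_i$ be the supremum of $a_i$ over its threshold rules. We claim that
$$\sum_i\nu_i\le1.\tag{9}$$

Suppose $d\le d'$. Evaluating both rules at the point $z_i=\mathbf 1\{a_i>a_i'\}$ gives
$$b'-b\ge\sum_i(a_i-a_i')_+.$$
Now pick one threshold rule for each $i$, sort these rules in increasing order, and append the rule $1$. Along this list, $b$ increases by at most one in total, while every $a_i$ falls from its largest value to zero. Summing the last inequality shows that these largest values add to at most one. Taking suprema proves (9).

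We can prescribe the rates of the $z_i$ freely, and their gains up to a common factor. Given $\alpha_i\in(0,1)$ and $\gamma_i>0$, let $\mu$ be the distribution of independent bits with means $\alpha_i$. Put
$$\psi(z)=\delta\sum_i\gamma_i\frac{z_i-\alpha_i}{\alpha_i(1-\alpha_i)},$$
with $\delta>0$ small enough that $|\psi|\le1/2$. For detention rates, let $z\sim\mu$ and $p=1/2+\psi$. For false positive rates, let $\Pr(Y=1)=1/2$, with $z\sim\mu$ given $Y=0$ and $z\sim(1+2\psi)\mu$ given $Y=1$. In both cases,
$$r(d)=b+\sum_ia_i\alpha_i,\qquad G(d)=\delta\sum_ia_i\gamma_i.\tag{10}$$

**The matching bound at fixed rates.** For large $m$, let $M=\ln m$ and $R=mM^2$. Use the indices $\pm1,\dots,\pm m$, with
$$\alpha_i=\tfrac12R^{-i},\qquad\alpha_{-i}=1-\alpha_i,\qquad\gamma_i=\gamma_{-i}=M^{-i}\qquad(i>0).$$
Take the largest $m$ for which $R^{-m}/2\ge\varepsilon$. Again $m\sim\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

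Suppose a score retains a fraction $\rho$. For $k>0$, consider the threshold rule that competes with $z_k$. Its rate is $\alpha_k$, so (10) gives
$$a_i\le R^{i-k}\quad(0<i<k),\qquad\sum_{i<0}a_i\le R^{-k}.$$
For $i\ge k$ we use $a_i\le\nu_i$. Dividing the rule's gain by $G(z_k)=\delta M^{-k}$ yields
$$\rho\le\sum_{i=k}^m\nu_iM^{k-i}+\sum_{j=1}^k(M/R)^j\le\sum_{i=k}^m\nu_iM^{k-i}+\frac1{mM-1}.$$
Since $1-r(d)\ge\sum_ia_i(1-\alpha_i)$, the same argument for $z_{-k}$ gives this inequality with $\nu_{-i}$ in place of $\nu_i$. Averaging the $2m$ inequalities and using (9),
$$\rho\le\frac1{2m}\cdot\frac M{M-1}+\frac1{mM-1}=\frac{1+o(1)}{2m}.$$

**The matching bound at fixed costs.** Let $m$ be the largest integer with $4^{-m}/16\ge\varepsilon$. Use the construction for detention rates, with
$$\alpha_i=4^{-i},\qquad\gamma_i=2^{-i}\qquad(i=1,\dots,m),\qquad\delta=2^{-m-2}.$$
Here $|\psi|\le\delta\sum_i2^i\le1/2$, as required. Impose no constraint, and consider the costs $c_k=1/2+\delta2^{k-1}$ for $k=1,\dots,m$. Then $u_0=0$ and
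$$u(z_i,c_k)=\delta2^{-i}(1-2^{k-1-i}).$$
The case $i=k$ shows that $u^*-\varepsilon\ge\delta2^{-k}/4$. The utilities for $i<k$ are nonpositive, so every threshold rule has utility at most $\delta\sum_{i\ge k}\nu_i2^{-i}$.

A score retaining a fraction $\rho$ must therefore satisfy $\rho/4\le\sum_{i\ge k}\nu_i2^{k-i}$ for every $k$. Summing over $k$ and using (9) gives $\rho\le8/m$. ∎

The matching bounds persist with several groups and a parity requirement. One can give every group the population constructed above and average the weights $\nu_i$ over groups. The benchmark rules $z_k$ then satisfy both statistical parity and predictive equality.

## 5 Discussion

Whether risk estimation can be separated from policy depends on which rules are permitted. Under within-group similarity, monotonicity, or privacy requirements, the statistician can fit the most accurate admissible score and leave the choice among rate constraints to others. With linear classifiers or shallow trees, a change of policy may call for a new model. Theorem 4.1 bounds the loss from keeping a single, suitably designed score.

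Our results have several limits. Cells must be observable, and restrictions must act within cells. We therefore do not cover group-blind rules, or similarity requirements across groups, which group-specific thresholds would generally violate. Admissibility concerns decisions, so publishing the score itself may reveal more than any one threshold rule does. We also work with a known distribution and do not address estimation error. Finally, we have determined $\rho_{\rm cost}$ only up to a constant factor.
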